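# Exact saturation orders for Tikhonov regularization with $L^s$ data fitting and finitely smoothing operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced convergence rates for Tikhonov regularization with Banach space data are known as upper bounds under abstract source conditions. We determine the rates that the method actually attains for smooth source elements. The data lie in $L^s$ on a $d$-dimensional torus, $1<s<\infty$, and the penalty is a squared Hilbert norm. The forward operator may be nonlinear, subject to a Lipschitz and a smallness condition, and its derivative at the solution is an isomorphism onto the Sobolev space $H^a\subset L^s$.

For all such $s$, $a$ and $d$ we find the best rate that holds for every smooth source element. The lower bounds cover all residual exponents and all parameter choices. Unless the conjugate exponent $s'$ is an even integer, the known enhanced rate breaks down at $a=s'-\frac12$, and the true exponent tends to $\frac12$ as $a\to\infty$. Source elements without zeros have their own exact rate, which beats the known one if $s<2$ and $a>d/2$. Together these results give the exact order for an open dense set of admissible smooth sources, except when $s'\in\{4,6,\dots\}$ and $a>s'-\frac12$.

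## 1. Introduction

Let $X$ be a real Hilbert space and $\Omega=\mathbb R^d/\mathbb Z^d$. We study ill-posed equations

$$F(x)=y,\qquad F:\mathcal D(F)\subset X\to L^s(\Omega),\quad 1<s<\infty,\tag{1.1}$$

with solution $x^\dagger$ and data satisfying $\|y^\delta-y\|_s\le\delta$. Regularized solutions $x_\alpha^\delta$ are minimizers of

$$\tfrac1p\|F(x)-y^\delta\|_s^p+\tfrac\alpha2\|x-x^*\|^2,\qquad\alpha>0.\tag{1.2}$$

Throughout, $A=F'(x^\dagger)$ and

$$s'=\frac{s}{s-1},\qquad m=\frac1{s-1},\qquad q=\min\{s,2\},\qquad J(t)=|t|^{s-1}\operatorname{sgn}t .$$

The source condition $x^\dagger-x^*=A^*w$ leads to the rate $\delta^{1/2}$ in norm [1, 3]. For $s=2$, more smoothness improves this up to $\delta^{2/3}$, where the method saturates [11]. For Banach space data, Neubauer, Hein, Hofmann, Kindermann and Tautenhahn [13], improving on [7, 12], proved an estimate which here reads

$$\|x_\alpha^\delta-x^\dagger\|=\mathcal O\big(\delta^{q/(q+1)}\big)\qquad\text{if}\quad V:=J^{-1}(w)=|w|^m\operatorname{sgn}w\in\mathcal R(A).\tag{1.3}$$

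It holds for every $p\ge1$. Their guiding question was which factors govern the best possible rate for sufficiently smooth solutions, and (1.3) points to the smoothness $q$ of the image space.

For linear operators, Grasmair [6] later obtained intermediate rates from a dual variational inequality, and Sprung and Hohage [14] reached higher orders by Bregman iteration. The converse results in [4, 10] concern the low rate region. To our knowledge, the exact order in the enhanced region has not been determined for finitely smoothing operators with $1<s<\infty$, $s\ne2$.

We determine it when $A$ is an isomorphism onto $H^a(\Omega)$ and $w$ is smooth, under assumptions (A1)–(A4) below. Two further factors turn out to be decisive: the smoothing order $a$ and the zeros of $w$. Put $a_*=s'-\frac12=m+\frac12$ and distinguish three regimes:

- **(R)** $a<a_*$, or $s'$ is an even integer;
- **(C)** $a=a_*$, and $s'$ is not an even integer;
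- **(S)** $a>a_*$, and $s'$ is not an even integer.

The best rate that holds for every smooth $w$ is

$$\varphi(\delta)=\begin{cases}\delta^{\frac q{q+1}}&\text{in (R)},\\[2pt] \delta^{\frac q{q+1}}\,|\log\delta|^{\frac{q-1}{2q+2}}&\text{in (C)},\\[2pt] \delta^{\frac{rq}{2(r+q-1)}},\quad r=\dfrac{2a+3}{2a+2-s'}\in(1,2),&\text{in (S)}.\end{cases}\tag{1.4}$$

It is the exact order for each $w$ with at least two simple zeros, except possibly when $s'\in\{4,6,\dots\}$ and $a>a_*$. In that case it is exact for sources that vanish on an open set. If $w$ has no zeros, the exact order is

$$\varphi_0(\delta)=\begin{cases}\delta^{\frac{2a}{3a+d/s-d/2}}&\text{if } s<2\text{ and }a>d/2,\\[2pt] \delta^{\frac q{q+1}}&\text{otherwise.}\end{cases}\tag{1.5}$$

Thus the true rate can be slower than (1.3), as in (C) and (S), or faster, as in the first line of (1.5).

Section 2 contains the assumptions and an approximation result for $V$. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 discusses the role of the initial guess and linear operators of infinite smoothing order.

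## 2. Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $X$, and $\|\cdot\|_s$ for Lebesgue norms. The integral pairing on $\Omega$ is $\langle\cdot,\cdot\rangle$, and $\|f\|_{H^t}=\|(I-\Delta)^{t/2}f\|_2$. In Sections 2–4 we assume the following.

**(A1)** $a>0$ and $a\ge d/2-d/s$. Hence $H^a\subset L^s$ and $L^{s'}\subset H^{-a}$.

**(A2)** $\mathcal D(F)$ is closed and convex, and $x^\dagger$ is an interior point. The map $F:\mathcal D(F)\to H^a$ is weakly sequentially continuous and Fréchet differentiable, with
$$\|F'(x)-F'(\bar x)\|_{X\to H^a}\le c_F\|x-\bar x\|.$$

**(A3)** $A:X\to H^a$ is an isomorphism.

**(A4)** $x^\dagger-x^*=A^*w$ with $0\ne w\in C^\infty(\Omega)$ and $\gamma:=c_F\|w\|_{H^{-a}}<1$.

Minimizers of (1.2) then exist by the direct method. Invertible elliptic pseudodifferential operators of order $-a$ on $X=L^2$ satisfy (A2) and (A3). For them, (A4) says that $x^\dagger-x^*$ is smooth and nonzero. A nonlinear example with $a=2$, $d\le3$ is the recovery of $x$ in $-\Delta y+xy=f$, on a small $L^2$ ball around $x^\dagger$, where $x^\dagger$ and $f$ are smooth and positive.

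A zero of $w$ is *simple* if $\nabla w\neq0$ there. Our lower bounds concern

$$\mathcal E(\delta)=\sup_{\|y^\delta-y\|_s\le\delta}\ \inf\big\{\|x-x^\dagger\|:\ x\text{ minimizes (1.2) for some }\alpha>0,\ p>0\big\}.$$

They therefore apply even if $\alpha$ and $p$ are chosen with knowledge of both $y^\delta$ and $x^\dagger$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are independent of $\delta$, $y^\delta$, $\alpha$ and the scale parameters introduced below. They depend on $p$ only where an a priori parameter choice is analyzed.

For $v,t\in\mathbb R$ put

$$\psi_v(t)=(|v|+|t|)^{s-2}|t|,\qquad \Psi(v,t)=|t|\,\psi_v(t),\qquad D(f)=\int_\Omega\Psi(V,f),$$

with $\psi_v(0)=0$. These quantities are familiar from the theory of the $s$-Laplacian [2]. The function $\psi_v$ increases on $[0,\infty)$ and satisfies $\psi_v(Kt)\le K^{\max\{1,s-1\}}\psi_v(t)$ for $K\ge1$. Integrating $J'$ gives the standard equivalence

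$$|J(v+t)-J(v)|\asymp\psi_v(t).\tag{2.1}$$

By distinguishing whether or not $|\tau|/|t|$ is small, we get for every $\varepsilon>0$

$$|J(v+t)-J(v)|\,|\tau|\le\varepsilon\Psi(v,t)+C_\varepsilon\Psi(v,\tau).\tag{2.2}$$

Moreover,

$$D(f)\lesssim\|f\|_s^q\qquad\text{if }\|f\|_s\le1.\tag{2.3}$$

This follows from $\Psi(v,t)\le|t|^s$ if $s\le2$, and from Hölder's inequality if $s>2$.

We need to approximate $V$ without any assumption on the zero set of $w$. The first step is a one-dimensional estimate. It is close to the results of Ghisi and Gobbino [5] on roots of smooth functions, and its counting argument follows an idea of Yomdin [15].

**Lemma 2.1.** *Let $n\ge2$ and $(n-1)\beta>1$. If $f\in C^n[0,1]$, $|f'|\le1$ and $|f^{(n)}|\le1$, then*
$$\int_{\{|f|\le\rho|f'|\}}|f'|^\beta\le C(n,\beta)\,\rho\qquad\text{for all }\rho>0.$$

*Proof.* For $\tau=2^{-j}$, $j\ge1$, let $G_\tau=\{|f|\le\rho|f'|,\ \tau<|f'|\le2\tau\}$. On each component of $\{|f'|>\tau/2\}$ the function $f$ is monotone. Since $|f|\le2\rho\tau$ on $G_\tau$, the component meets $G_\tau$ in a set of measure at most $8\rho$.

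Partition $[0,1]$ into $\mathcal O(\tau^{-1/(n-1)})$ intervals, on each of which $f'$ is within $\tau/8$ of a polynomial $Q$ of degree at most $n-2$. Consider a component that meets $G_\tau$ and contains no partition point. On it, $|Q|$ takes values above and below $3\tau/4$, so it contains a solution of $|Q|=3\tau/4$ with $Q$ nonconstant. Each interval contains at most $2(n-2)$ such components.

Thus $|G_\tau|\lesssim\rho\tau^{-1/(n-1)}$. Multiply by $(2\tau)^\beta$ and sum over $\tau$. ∎

Put $\Lambda(\lambda)=|\log\lambda|^{1/2}$ in (C) and $\Lambda(\lambda)=\lambda^{a_*-a}$ in (S). The threshold $m+\frac12$ in the next lemma is known from the mapping properties of power nonlinearities [9]. What we need in addition is the simultaneous bound for $D$.

**Lemma 2.2.** *In regime (R), $V\in H^a$. In regimes (C) and (S) there are $W_\lambda\in H^a$, $0<\lambda\le\frac12$, with*
$$\|W_\lambda\|_{H^a}\lesssim\Lambda(\lambda),\qquad D(W_\lambda-V)\lesssim\lambda^{m+2}.$$

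*Proof.* If $s'$ is even, then $V=w^{s'-1}$ is smooth. For the other cases let $\beta\in\{2m,m+1\}$. Choose integers $n$ and $k\ge2n$ such that $(n-1)\beta>1$ and $2k>\beta+1$ for both values of $\beta$. By homogeneity we may assume $|\partial^\mu w|\le1$ for $|\mu|\le k$. It suffices to consider dyadic $\lambda$.

For dyadic $\rho\le1$ define
$$N_\rho(z)=\max\Big\{\rho^k,\ \max_{1\le|\mu|<k}\rho^{|\mu|}|\partial^\mu w(z)|\Big\}.$$
By Taylor's formula there is $C_1\ge1$ such that, for $|z'-z|\le\rho$ and $1\le|\mu|\le k$,
$$|w(z')-w(z)|\le C_1N_\rho(z),\qquad\rho^{|\mu|}|\partial^\mu w(z')|\le C_1N_\rho(z).\tag{2.4}$$
Let $Z_\rho=\{|w|\le2C_1N_\rho\}$, so that $Z_1=\Omega$. We claim that
$$\int_{Z_\rho}N_\rho^\beta\lesssim\rho^{\beta+1}.\tag{2.5}$$

Where the maximum defining $N_\rho$ is attained by a term of order at least $n$, we have $N_\rho^\beta\le\rho^{n\beta}\le\rho^{\beta+1}$. At any other point of $Z_\rho$ it is attained by some $\partial^\mu=\partial_i\partial^\nu$ with $1\le|\mu|<n$. For $f=\partial^\nu w$ we then have
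$$|f|\le2C_1\rho|\partial_if|,\qquad N_\rho\le\rho|\partial_if|.$$
The first inequality follows from the definition of $Z_\rho$ if $\nu=0$, and from maximality otherwise. Lemma 2.1 on lines in the $i$-th coordinate direction, summed over the finitely many pairs $(i,\nu)$, proves (2.5).

Take a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k-1$. Set $W_\lambda=\lambda^{-d}K(\cdot/\lambda)*V$.

On $Z_\lambda$, (2.4) gives $|V|+|W_\lambda|\lesssim N_\lambda^m$. Every other point $z$ lies in $Z_{2\rho}\setminus Z_\rho$ for some dyadic $\rho\in[\lambda,\frac12]$. On the ball of radius $\rho$ around $z$, (2.4) gives $|w|\asymp|w(z)|$, and the chain rule gives $|\nabla^kV|\lesssim|V(z)|\rho^{-k}$. Hence
$$|W_\lambda(z)-V(z)|\lesssim|V(z)|(\lambda/\rho)^k,\qquad|V(z)|\lesssim N_{2\rho}(z)^m.$$
In particular, $\Psi(V,W_\lambda-V)\lesssim|V|^s(\lambda/\rho)^{2k}$ at $z$. Since $ms=m+1$, summing (2.5) over $\rho$ yields
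$$\|W_\lambda-V\|_2^2\lesssim\lambda^{2m+1},\qquad D(W_\lambda-V)\lesssim\lambda^{m+2}.$$

Because $|\hat K|\le\frac12$ outside some ball, the first bound implies $\sum_{|\xi|\ge N}|\hat V(\xi)|^2\lesssim N^{-2a_*}$ for $N\ge1$. Thus $V\in H^a$ if $a<a_*$. If $a\ge a_*$, the decay of $\hat K$ gives
$$\|W_\lambda\|_{H^a}^2\lesssim1+\sum_{j\ge0}2^{2j(a-a_*)}(1+2^j\lambda)^{-2a}\lesssim\Lambda(\lambda)^2.\qquad∎$$

For small $\kappa>0$ define
$$B(\kappa)=\kappa\ \text{ in (R)},\qquad B(\kappa)=\kappa|\log\kappa|^{1/2}\ \text{ in (C)},\qquad B(\kappa)=\kappa^{r/2}\ \text{ in (S)}.$$
In (C) and (S) let $\ell=\ell(\kappa)=\kappa^{1/(2a+1-m)}$. Then $\kappa=\ell^{m+2}$ in (C), and $B(\kappa)=\ell^{a+3/2}=\kappa\ell^{a_*-a}$ in (S). With $W=V$ in (R) and $W=W_\ell$ otherwise, Lemma 2.2 gives

$$\kappa^2\|W\|_{H^a}^2+\kappa D(W-V)\lesssim B(\kappa)^2.\tag{2.6}$$

Finally, define $\kappa_\delta$ by

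$$\kappa_\delta^{1-q}\delta^q=\varphi(\delta)^2.\tag{2.7}$$

In each regime, $B(\kappa_\delta)\asymp\varphi(\delta)$, $\kappa_\delta\lesssim\varphi(\delta)$ and $\delta=o(\kappa_\delta)$.

## 3. Convergence rates

For a minimizer $x$ of (1.2) we write
$$e=\|x-x^\dagger\|,\qquad u=F(x)-y,\qquad\eta=y^\delta-y,\qquad b=y^\delta-F(x)=\eta-u.$$
The following lemma serves for both the upper and the lower bounds. For linear operators, the identity (3.4) is the starting point of [6].

**Lemma 3.1.** *Let $p>0$, and let $e$ and $\delta$ be sufficiently small. Then $\|u\|_{H^a}\lesssim e$, and the following assertions hold.*

*(i) Suppose that $x-x^*=F'(x)^*J(P)$ with $P\in L^s$, and put $g=J(P)-w$. Then*
$$\|g\|_{H^{-a}}\lesssim e,\qquad\langle g,u\rangle\gtrsim e^2.\tag{3.1}$$
*For every $\varepsilon>0$ and every small $\kappa>0$,*
$$\kappa|\langle g,V\rangle|\le\varepsilon\big(e^2+\kappa D(P-V)\big)+C_\varepsilon B(\kappa)^2.\tag{3.2}$$

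*(ii) If $b\ne0$, then (i) applies to*
$$P=b/\kappa,\qquad\kappa=\big(\alpha\|b\|_s^{s-p}\big)^m.\tag{3.3}$$
*Moreover, $\kappa\lesssim\|b\|_s\lesssim e+\delta$, and*
$$\langle g,u\rangle+\kappa\langle g,P-V\rangle=\langle g,\eta\rangle-\kappa\langle g,V\rangle,\tag{3.4}$$
$$e^2+\kappa D(P-V)\lesssim|\langle g,\eta\rangle|+B(\kappa)^2.\tag{3.5}$$

*Proof.* The bound for $u$ follows from (A2). In (i) we have
$$F'(x)^*g=x-x^\dagger+(A-F'(x))^*w,$$
and the last term has norm at most $\gamma e$. For small $e$, the operators $F'(x)$ have uniformly bounded inverses, so $\|g\|_{H^{-a}}\lesssim e$. Since $\|u-F'(x)(x-x^\dagger)\|_{H^a}\le c_Fe^2/2$, we also obtain $\langle g,u\rangle\ge(1-\gamma)e^2-Ce^3$. This proves (3.1).

For (3.2), take $W$ from (2.6) and write $\langle g,V\rangle=\langle g,W\rangle-\langle g,W-V\rangle$. Estimate the first term by (3.1), and the second by (2.2), noting that $g=J(P)-J(V)$.

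If $b\ne0$, the first order condition at the interior point $x$ reads
$$\alpha(x-x^*)=\|b\|_s^{p-s}F'(x)^*J(b).$$
This is the hypothesis of (i) with (3.3). For small $e$,
$$(\|b\|_s/\kappa)^{s-1}=\|w+g\|_{s'}\gtrsim\|w+g\|_{H^{-a}}\ge\tfrac12\|w\|_{H^{-a}},$$
so $\kappa\lesssim\|b\|_s\le\delta+\|u\|_s\lesssim\delta+e$. The identity (3.4) follows from $u=\eta-\kappa P$. By (2.1), $\langle g,P-V\rangle\asymp D(P-V)$. Now (3.1) and (3.2) give (3.5). ∎

We call $\kappa$ in (3.3) the *effective parameter*. Next we relate it to $\alpha$. By (A2) and (A4),
$$\|x-x^*\|^2-\|x^\dagger-x^*\|^2\ge(1-\gamma)e^2+2\langle w,u\rangle.$$
Comparing the values of (1.2) at $x$ and $x^\dagger$ therefore gives, without any smallness of $e$,

$$\tfrac1p\|b\|_s^p+\tfrac\alpha2(1-\gamma)e^2\le\tfrac1p\delta^p+\alpha\|w\|_{s'}(\|b\|_s+\delta).\tag{3.6}$$

**Lemma 3.2.** *Let $p>1$ and $\alpha\asymp\bar\kappa^{\,p-1}$, where $\bar\kappa\ge\delta$ is sufficiently small. Then $e^2\lesssim\bar\kappa$, $b\ne0$, and $\kappa\asymp\bar\kappa$.*

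*Proof.* From (3.6) we get $\|b\|_s\lesssim\bar\kappa$ and $e^2\lesssim\bar\kappa$. If $b=0$, the first order condition gives $x=x^*$. This is impossible for small $e$, because $x^*\ne x^\dagger$. By (3.3), the bound $\kappa\lesssim\|b\|_s$ means $\alpha\lesssim\|b\|_s^{p-1}$. Hence $\|b\|_s\asymp\bar\kappa$, and (3.3) yields $\kappa\asymp\bar\kappa$. ∎

**Theorem 3.3.** *Let (A1)–(A4) hold. Choose*

*(i) $\alpha\asymp\kappa_\delta^{p-1}$ if $p>1$;*

*(ii) $\alpha=\|w\|_{s'}^{-1}$ if $p=1$.*

*Then all minimizers satisfy $\|x_\alpha^\delta-x^\dagger\|=\mathcal O(\varphi(\delta))$ as $\delta\to0$, uniformly for $\|y^\delta-y\|_s\le\delta$.*

The constant parameter in (ii) is the one identified in [13]. Here it is used without the range condition in (1.3).

*Proof.* By (2.2) and (2.3), for $\kappa\ge\delta$,
$$|\langle g,\eta\rangle|=\kappa|\langle g,\eta/\kappa\rangle|\le\varepsilon\kappa D(P-V)+C_\varepsilon\kappa^{1-q}\delta^q.$$
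Hence (3.5) implies
$$e^2\lesssim B(\kappa)^2+\kappa^{1-q}\delta^q.\tag{3.7}$$
In case (i), Lemma 3.2 gives $\kappa\asymp\kappa_\delta$, and (2.7) completes the proof.

In case (ii), (3.6) gives $e^2\lesssim\delta$. There is $\omega\in L^{s'}$ such that
$$x-x^*=F'(x)^*\omega,\qquad\|\omega\|_{s'}\le\|w\|_{s'},\qquad\langle\omega,b\rangle=\|w\|_{s'}\|b\|_s.$$
For $b\ne0$ this follows from (3.3). For $b=0$, minimality gives $\alpha|(x-x^*,h)|\le\|F'(x)h\|_s$ for all $h\in X$, and the Hahn–Banach theorem applies.

Put $g=\omega-w$ and $P=J^{-1}(\omega)$. Then $\langle g,b\rangle\ge0$, so $\langle g,u\rangle\le\langle g,\eta\rangle$. Furthermore,
$$0\ge\frac{\|\omega\|_{s'}^{s'}-\|w\|_{s'}^{s'}}{s'}=\langle g,V\rangle+\int_0^1\big\langle g,J^{-1}(w+tg)-V\big\rangle\,dt\ge\langle g,V\rangle+cD(P-V).$$
Indeed, the integrand is nonnegative. For $t\ge\frac12$ it is comparable to $\langle g,P-V\rangle$, by (2.1) with $s'$ in place of $s$. Thus, for every $\kappa>0$,
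$$\langle g,u\rangle+c\kappa D(P-V)\le\langle g,\eta\rangle-\kappa\langle g,V\rangle.$$
Using this in place of (3.4), we obtain (3.5) and (3.7) with $\kappa=\kappa_\delta$. ∎

For sources without zeros, the noise term in (3.7) can be too large. Hohage and Werner [8] used Sobolev interpolation to improve the bounds for $L^1$ fitting under impulsive noise. A related idea gives an improvement here for *all* noise of level $\delta$.

**Theorem 3.4.** *Let (A1)–(A4) hold, and assume that $w$ has no zeros. If $p>1$ and $\alpha\asymp\varphi_0(\delta)^{p-1}$, then all minimizers satisfy $\|x_\alpha^\delta-x^\dagger\|=\mathcal O(\varphi_0(\delta))$ as $\delta\to0$, uniformly for $\|y^\delta-y\|_s\le\delta$.*

*Proof.* Now $V\in H^a$ and $|V|\asymp1$. Therefore (2.6), Lemma 3.1 and (3.7) hold with $B(\kappa)=\kappa$ in every regime. Lemma 3.2 gives $\kappa\asymp\varphi_0(\delta)$. By (3.7), only the case $s<2$, $a>d/2$ remains.

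Put $\zeta=\eta/\kappa$ and $Z=V+u/\kappa$, so that $g=J(V+\zeta-Z)-J(V)$. Where $|Z|\ge2|\zeta|$, (2.1) gives $gZ\le-c\Psi(V,Z)$. Elsewhere, $|V|\gtrsim1$ and $s<2$ imply $|g|\lesssim|\zeta|$ and $\Psi(V,Z)\lesssim|\zeta||Z|$. Thus
$$\langle g,Z\rangle+cD(Z)\le C(\delta/\kappa)\|Z\|_{s'}.\tag{3.8}$$

We must bound $n=e/\kappa$, and may assume that it is large. By (3.1) we have $\langle g,Z\rangle\ge ce^2/\kappa-Ce\gtrsim\kappa n^2$; in particular $Z\neq0$. Since $\|Z\|_\infty\lesssim\|Z\|_{H^a}\lesssim n$, we also have $D(Z)\gtrsim n^{s-2}\|Z\|_2^2$.

Let $\theta=\frac da(\frac1s-\frac12)\in(0,1)$. The embedding $H^{\theta a}\subset L^{s'}$ and interpolation turn (3.8) into
$$\kappa n^2+n^{s-2}\|Z\|_2^2\lesssim(\delta/\kappa)\,n^\theta\|Z\|_2^{1-\theta}.$$
The left side is at least $(\kappa n^2)^{(1+\theta)/2}(n^{s-2}\|Z\|_2^2)^{(1-\theta)/2}$. Consequently
$$n^{1-(2-s)(1-\theta)/2}\lesssim\delta\kappa^{-(3+\theta)/2}\asymp1,$$
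because $\varphi_0(\delta)=\delta^{2/(3+\theta)}$. The exponent of $n$ is positive, so $n\lesssim1$. ∎

## 4. Saturation

We first show that Lemma 2.2 is sharp near any simple zero. In the next two lemmas, $\chi$ is a smooth function with $0\le\chi\le1$, equal to one at some zero of $w$, and $\nabla w\ne0$ on its support.

**Lemma 4.1.** *In regimes (C) and (S) there is $c_0>0$ such that, for small $\lambda$ and all $W\in H^a$,*
$$\int\chi\Psi(V,W-V)\le c_0\lambda^{m+2}\quad\Longrightarrow\quad\|W\|_{H^a}\gtrsim\Lambda(\lambda).$$

*Proof.* Since $m$ is not an odd integer, $J^{-1}$ does not agree with a polynomial on the set $\{1<|\tau|<2\}$. Fix an integer $k\ge2a$. There is a smooth $\sigma$, compactly supported in this set, with
$$\int\sigma(\tau)J^{-1}(\tau)\,d\tau=1,\qquad\int\sigma(\tau)\tau^j\,d\tau=0\quad(0\le j<k).$$
Thus $\sigma=\sigma_0^{(k)}$ with $\sigma_0$ supported in $[-2,2]$. Put $\zeta_\rho=\rho^{-m-1}\chi\,\sigma(w/\rho)$. By the coarea formula, $\operatorname{supp}\chi\cap\{|w|\le2\rho\}$ has measure $\mathcal O(\rho)$, and
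$$\lim_{\rho\to0}\langle\zeta_\rho,V\rangle=\int_{\{w=0\}}\frac{\chi}{|\nabla w|}\,d\mathcal H^{d-1}=:2c_1>0.$$

Near $\operatorname{supp}\chi$, let $\partial=|\nabla w|^{-2}\nabla w\cdot\nabla$. Then $\sigma(w/\rho)=\rho^k\partial^k[\sigma_0(w/\rho)]$. We obtain
$$\|\zeta_\rho\|_{H^{-t}}\lesssim\rho^{t-a_*}\qquad(0\le t\le k)\tag{4.1}$$
directly for $t=0$, by integration by parts for $t=k$, and by interpolation in between.

On the support of $\zeta_\rho$ we have $|V|\asymp\rho^m$. There, the monotonicity of $\psi_V$ and $m(s-1)=1$ give $|f|\le\varepsilon\rho^m+C_\varepsilon\rho^{-1}\Psi(V,f)$ for all real $f$. The hypothesis therefore implies
$$|\langle\zeta_\rho,W-V\rangle|\lesssim\varepsilon+C_\varepsilon c_0(\lambda/\rho)^{m+2}.$$
Choose first $\varepsilon$ and then $c_0$ small. It follows that $\langle\zeta_\rho,W\rangle\ge c_1$ for $\lambda\le\rho\le\rho_0$, with a fixed $\rho_0>0$.

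In (S), take $\rho=\lambda$ and use (4.1) with $t=a$. In (C), let $\zeta$ be the sum of $\zeta_\rho$ over the $N\asymp|\log\lambda|$ dyadic numbers in $[\lambda,\rho_0]$. For $\rho\le\rho'$,
$$|(\zeta_\rho,\zeta_{\rho'})_{H^{-a}}|\le\|\zeta_\rho\|_{H^{-2a}}\|\zeta_{\rho'}\|_2\lesssim(\rho/\rho')^a.$$
Hence $\|\zeta\|_{H^{-a}}\lesssim N^{1/2}$, whereas $\langle\zeta,W\rangle\ge c_1N$. ∎

In particular $V\notin H^a$. So in (C) and (S), one simple zero of $w$ already rules out the source condition in (1.3). The next lemma shows that the resulting error cannot be compensated by noise located elsewhere.

**Lemma 4.2.** *In regimes (C) and (S), suppose that $\eta=0$ on $\operatorname{supp}\chi$. If $b\ne0$ and $e,\delta$ are sufficiently small, then the effective parameter satisfies $B(\kappa)\lesssim e$.*

*Proof.* The function $U=-u/\kappa$ agrees with $P$ on $\operatorname{supp}\chi$, and $\|U\|_{H^a}\lesssim e/\kappa$. Write
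$$\int\chi g\,(U-V)=\langle g,\chi(U-W_\lambda)\rangle+\int\chi g\,(W_\lambda-V).$$
By (2.1), (2.2), (3.1) and Lemma 2.2,
$$\int\chi\Psi(V,U-V)\lesssim e\big(e/\kappa+\Lambda(\lambda)\big)+\lambda^{m+2}.\tag{4.2}$$
We may assume $e\le B(\kappa)$. Also $e>0$, since otherwise $u=g=0$ and $w=J(P)=0$ on $\operatorname{supp}\chi$.

In (S), define $\lambda\le\ell$ by $\lambda^{a+3/2}=e$. The right side of (4.2) is then $\mathcal O(\lambda^{m+2})$. Lemma 4.1, applied with a fixed multiple of $\lambda$, gives $e/\kappa\gtrsim\lambda^{a_*-a}$. This means $\lambda\gtrsim\ell$, that is, $e\gtrsim B(\kappa)$.

In (C), take $\lambda=\ell$. The right side of (4.2) is $\mathcal O(\kappa|\log\kappa|)$, which is eventually below $c_0\kappa^{1/2}=c_0(\ell^{1/2})^{m+2}$. Lemma 4.1 with $\ell^{1/2}$ gives $e/\kappa\gtrsim|\log\kappa|^{1/2}$. ∎

**Theorem 4.3.** *Let (A1)–(A4) hold. Then the following assertions hold for all sufficiently small $\delta$.*

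*(i) Suppose that $w$ has at least two simple zeros. If $s'\in\{4,6,\dots\}$, suppose also that $a\le a_*$. Then $\mathcal E(\delta)\asymp\varphi(\delta)$.*

*(ii) If $s'\in\{4,6,\dots\}$ and $w$ vanishes on a nonempty open set, then $\mathcal E(\delta)\asymp\varphi(\delta)$.*

*(iii) If $w$ has no zeros, then $\mathcal E(\delta)\asymp\varphi_0(\delta)$.*

*Proof.* The upper bounds are Theorems 3.3 and 3.4. In (i) and (ii) put $\Phi=\varphi(\delta)$ and $\bar\kappa=\kappa_\delta$. In (iii) put $\Phi=\bar\kappa=\varphi_0(\delta)$ and use $B(\kappa)=\kappa$, as in Theorem 3.4. In all cases
$$B(\bar\kappa)\asymp\Phi,\qquad\bar\kappa\lesssim\Phi,\qquad\delta=o(\Phi).$$
In (i), fix $\chi$ with small support around one of the simple zeros. We construct a single perturbation $\eta$ for which every minimizer has error $\gtrsim\Phi$.

*Step 1: the noise.* Fix a nonzero function $\sigma=\Delta^k\sigma_0$ with $|\sigma|\le1$, where $2k\ge a$ and $\sigma_0$ is smooth and supported in the unit ball. Let $S$ be a union of disjoint balls of radius $h$ with centres $z_i$, and put
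$$\eta(z)=t\sum_i\sigma\Big(\frac{z-z_i}h\Big),\qquad t=\delta|S|^{-1/s}.$$
Then $\|\eta\|_s\le\delta$ and
$$\|\eta\|_2^2\asymp t^2|S|,\qquad\|\eta\|_{H^{\pm a}}\lesssim h^{\mp a}t|S|^{1/2}.\tag{4.3}$$
The last bounds follow by interpolation between the orders $0$ and $\pm2k$. We choose $S$, disjoint from $\operatorname{supp}\chi$ in (i), so that
$$h^{-a}t|S|^{1/2}\asymp\Phi,\qquad\bar\kappa|\langle\eta,V\rangle|\lesssim t^2|S|,\qquad t|S|\,\psi_V(t/\bar\kappa)\gtrsim\Phi^2\ \text{ on }S.\tag{4.4}$$

(a) *Let $s\ge2$.* Take $h^{2a}=\bar\kappa$ and $|S|\asymp1$, with $S$ inside a fixed closed ball on which $w\ne0$. Then $t\asymp\delta$ and $\Phi^2=\delta^2/\bar\kappa$, which gives the first relation. Since $V$ is smooth near this ball, $|\langle\eta,V\rangle|\lesssim\|\eta\|_{H^{-a}}\lesssim h^a\delta$. Together with $\bar\kappa\lesssim\Phi=\delta h^{-a}$, this gives the second. The third follows from $\psi_V(t/\bar\kappa)\gtrsim t/\bar\kappa$.

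(b) *Let $s<2$, in case (i) or (ii).* Define $h$ by $h^{a+1/s-1/2}=\delta/\Phi$, and take $\asymp h^{1-d}$ centres, so that $|S|\asymp h$. In (i), place them on $\{w=0\}$ near the second simple zero. In (ii), place the balls inside the open set where $w$ vanishes. The first relation in (4.4) holds, and $t\asymp\Phi h^{a-1/2}$.

We claim that $\bar\kappa|V|\lesssim t$ on $S$. This is trivial in (ii). In (i) we have $|V|\lesssim h^m$ on $S$, so it suffices to show $\bar\kappa h^{a_*-a}\lesssim\Phi$. For $a\le a_*$ this follows from $\bar\kappa\lesssim\Phi$. For $a>a_*$ we are in regime (S). With $\ell=\ell(\bar\kappa)$ we then have
$$\Phi=\ell^{a+3/2},\qquad\delta^s=\bar\kappa^{s-1}\Phi^2=\ell^{(2a+1)s+1}.$$
Hence $h=\ell$ and $\bar\kappa h^{a_*-a}=\Phi$.

The claim gives the second relation in (4.4). It also gives the third, since on $S$
$$t|S|\psi_V(t/\bar\kappa)\asymp\bar\kappa^{1-s}t^s|S|=\bar\kappa^{1-s}\delta^s=\Phi^2.$$

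(c) *Let $s<2$, in case (iii).* Take $h^{2a}=\bar\kappa$. If $a\le d/2$, then $h^d\le\bar\kappa$ and we can arrange $|S|\asymp\bar\kappa$, so that $t\asymp\bar\kappa$. If $a>d/2$, take a single ball, so that $t\asymp h^{3a-d/2}$. In both cases $t\lesssim\bar\kappa$ and $t^2|S|\asymp\bar\kappa^3$. Since $V$ is smooth and $|V|\asymp1$, we have $|\langle\eta,V\rangle|\lesssim\|\eta\|_{H^{-a}}\lesssim\bar\kappa^2$ and $\psi_V(t/\bar\kappa)\asymp t/\bar\kappa$. This proves (4.4).

*Step 2: no minimizer is accurate.* Suppose that, for some $\alpha$ and $p$, a minimizer has $e\le\varepsilon\Phi$. Here $\varepsilon$ is a small constant, and $\delta$ is so small that $\delta\le\varepsilon\Phi$. The constants below do not depend on $\varepsilon$.

By (4.3) and (4.4),
$$|\langle\eta,u\rangle|\lesssim\|\eta\|_{H^{-a}}\,e\lesssim\varepsilon t^2|S|.$$
Thus $u\ne\eta$, and the effective parameter $\kappa$ is defined. We have $B(\kappa)\lesssim e+\delta\lesssim\varepsilon\Phi$, by Lemma 3.1 when $B(\kappa)=\kappa$ and by Lemma 4.2 otherwise. Near zero, $B$ is increasing and $B(\kappa)/\kappa$ is nonincreasing. It follows that $\kappa\le\bar\kappa$ and
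$$\kappa/\bar\kappa\le B(\kappa)/B(\bar\kappa)\lesssim\varepsilon.$$

Put $f=\kappa(P-V)=\eta-u-\kappa V$. These bounds and (4.4) give $\langle\eta,f\rangle\ge(c-C\varepsilon)t^2|S|$. Since $|\eta|\le t$, we get $\int_S|f|\ge2c_2t|S|$ for a constant $c_2>0$. The set $S'=S\cap\{|f|\ge c_2t\}$ therefore satisfies $\int_{S'}|f|\ge c_2t|S|$. Using $\kappa\le\bar\kappa$, the properties of $\psi_V$, and (4.4), we obtain
$$\kappa D(P-V)\ge\int_{S'}|f|\,\psi_V(f/\kappa)\gtrsim\int_{S'}|f|\,\psi_V(t/\bar\kappa)\gtrsim\Phi^2.$$
On the other hand, (3.5) and (3.1) give
$$\kappa D(P-V)\lesssim e\|\eta\|_{H^a}+B(\kappa)^2\lesssim\varepsilon\Phi^2.$$
For small $\varepsilon$ this is a contradiction. ∎

## 5. Discussion

### 5.1. Interpretation of the exponents

By Sard's theorem, the functions with only simple zeros form an open dense subset of $C^\infty(\Omega)$. Each of them has either no zeros or at least two. Theorem 4.3 therefore gives the exact order for all such sources satisfying (A4), unless $s'\in\{4,6,\dots\}$ and $a>a_*$. In that exceptional case, $\varphi$ is still the best rate valid for all smooth sources. We have not determined whether a generic sign-changing source does better there.

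For $a=2$ and $d=1$, some exponents of $\delta$ are as follows.

| $s$ | bound (1.3), if $V\in\mathcal R(A)$ | exact, two simple zeros | exact, no zeros |
|---|---|---|---|
| $3/2$ | $3/5$ | $3/5$ | $24/37$ |
| $7/4$ | $7/11$ | $49/78$ | $56/85$ |
| $2$ | $2/3$ | $2/3$ | $2/3$ |
| $4$ | $2/3$ | $3/5$ | $2/3$ |

For $a>\frac32$, the exponent in (1.4) is discontinuous at the Hilbert case. It equals $\frac23$ at $s=2$, but tends to $\frac{2a+3}{4a+3}<\frac23$ as $s\to2$.

The rate $\varphi$ is attained for every $p\ge1$, and under the hypotheses of Theorem 4.3 (i) or (ii) no $p$ improves it. The independence of $p$ found in [13] thus extends to this sharp rate.

### 5.2. The choice of the initial guess

The zeros of $w$ can be removed by moving $x^*$ away from the solution. In the following model case this makes the method order optimal.

**Corollary 5.1.** *Let $X=L^2(\Omega)$ and $F=A=(I-\Delta)^{-a/2}$ with $a>d/2$. Let $x^*\equiv-c$ with a sufficiently large constant $c=c(a,d)$, let $p>1$, and choose $\alpha\asymp\varphi_0(\delta)^{p-1}$. Then the error is $\mathcal O(\varphi_0(\delta))$, uniformly for $\|x^\dagger\|_{H^{2a}}\le1$. No reconstruction method has a smaller worst case order on this ball.*

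*Proof.* We have $w=A^{-1}x^\dagger+c$ and $\|A^{-1}x^\dagger\|_{H^a}\le1$. For large $c$, it follows that $1\le w\le2c$. Composition with a smooth function preserves bounded sets in $H^a$ for $a>d/2$, so $V=w^m$ is uniformly bounded in $H^a$. The proof of Theorem 3.4 uses only these bounds on $w$ and $V$, which gives the uniform estimate.

For the converse, take $\eta$ from Step 1 of the proof of Theorem 4.3 (iii). There $h^{2a}=\Phi=\varphi_0(\delta)$, and we may take $2k\ge3a$. Then $\|\eta\|_{H^{3a}}\lesssim h^{-2a}\Phi=1$, and $\|\eta\|_{H^a}\ge\|\eta\|_2^2/\|\eta\|_{H^{-a}}\gtrsim\Phi$. For a small constant $c'$, both elements $\pm c'A^{-1}\eta$ lie in the ball and are compatible with the data $y^\delta=0$. Their distance is $\gtrsim\Phi$. ∎

With $x^*=0$, the centre of the ball, Theorem 4.3 limits the worst case rate to $\varphi$. This is strictly slower than $\varphi_0$ if $s<2$, and also if $s>2$ and $a\ge a_*$.

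### 5.3. Infinitely smoothing operators

Suppose that $s'$ is not an even integer. As $a\to\infty$, the exponents in (1.4) and (1.5) tend to $\frac12$ and $\frac23$. Both limits have a counterpart for linear operators with smooth range. In this subsection (A1)–(A4) are not assumed.

**Proposition 5.2.** *Let $F=A:X\to L^s(\Omega)$ be bounded and linear, with dense range contained in $C^\infty(\Omega)$. Let $x^*=0$ and $x^\dagger=A^*w$ with $0\ne w\in L^{s'}$.*

*(i) If $\mathcal E(\delta)=\mathcal O(\delta^{1/2+\varepsilon})$ for some $\varepsilon>0$, then $V\in C^\infty(\Omega)$. In particular, no such rate holds if $s'$ is not an even integer and $w\in C^1$ has a simple zero.*

*(ii) If $V\in\mathcal R(A)$ has no zeros, then for every $\varepsilon>0$ an a priori parameter choice with $p=s$ gives the rate $\mathcal O(\delta^{2/3-\varepsilon})$.*

*Proof.* By the closed graph theorem, $A$ is bounded into every $C^k$.

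(i) We begin with an observation. If $x$ minimizes (1.2) for data $A\bar x$, where $\bar x=A^*\bar w$, then $x=A^*\omega$ with $\|\omega\|_{s'}\le\|\bar w\|_{s'}$. Indeed, if the residual vanishes, then $x=\bar x$, since both lie in $\mathcal N(A)^\perp$. Otherwise the first order condition gives $x=A^*\omega$ and $A(\bar x-x)=\kappa J^{-1}(\omega)$ for some $\kappa>0$. The claim then follows from
$$0\le\|\bar x-x\|^2=\kappa\langle\bar w-\omega,J^{-1}(\omega)\rangle.$$

Let $x_\kappa$ be the minimizer for exact data, $p=s$ and $\alpha=\kappa^{s-1}$. Put $P_\kappa=A(x^\dagger-x_\kappa)/\kappa$, so that $x_\kappa=A^*J(P_\kappa)$. Since $A^*$ is injective, the observation gives $\|P_\kappa\|_s\le\|V\|_s$. Thus the data $Ax_\kappa$ have noise level at most $\kappa\|V\|_s$.

For any minimizer $x=A^*\omega$ belonging to these data, the observation gives
$$(x^\dagger-x_\kappa,\,x-x_\kappa)=\kappa\langle\omega-J(P_\kappa),P_\kappa\rangle\le0.$$
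Hence $\|x-x^\dagger\|\ge\|x_\kappa-x^\dagger\|$, and so
$$\|x_\kappa-x^\dagger\|\le\mathcal E(\kappa\|V\|_s)\lesssim\kappa^{1/2+\varepsilon}.$$

By (2.1), together with Hölder's inequality if $s<2$,
$$\begin{aligned}\|P_\kappa-P_{\kappa/2}\|_s^{\max\{s,2\}}&\lesssim\langle J(P_\kappa)-J(P_{\kappa/2}),P_\kappa-P_{\kappa/2}\rangle\\&=\kappa^{-1}\big(x_\kappa-x_{\kappa/2},\,(x^\dagger-x_\kappa)-2(x^\dagger-x_{\kappa/2})\big)\lesssim\kappa^{2\varepsilon}.\end{aligned}$$
Also $\|P_\kappa\|_{C^k}\le C_k/\kappa$. In the Gagliardo–Nirenberg inequality
$$\|f\|_{C^j}\lesssim\|f\|_s^{1-\vartheta}\|f\|_{C^k}^{\vartheta},\qquad\vartheta=\frac{j+d/s}{k+d/s},$$
the exponent $\vartheta$ is arbitrarily small for large $k$. Therefore $P_{2^{-n}}$ converges in every $C^j$ to a smooth function $P$. Since $A^*J(P)=x^\dagger$, we have $P=V$.

Along a line transversal to $\{w=0\}$ at a simple zero, $V(\tau)=(c+o(1))|\tau|^m\operatorname{sgn}\tau$ with $c\ne0$. For smooth $V$ this forces $m$ to be an odd integer, so $s'$ is even.

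(ii) Write $V=Av$ and $\alpha=\kappa^{s-1}$. The function $g=J(b/\kappa)-w$ satisfies $A^*g=x-x^\dagger$. Hence $\langle g,u\rangle=e^2$ and $|\langle g,V\rangle|\le e\|v\|$. Moreover, $\|u\|_{H^a}\lesssim e$ for every $a$. These facts replace (3.1) and (3.2) in the proofs of (3.7) and Theorem 3.4. We obtain the rate (1.5) for every $a>d/2$, and it remains to choose $a$ large. ∎

For example, take the backward heat equation, $A=\exp(\Delta)$ on $X=L^2$, with $x^*=0$ and $x^\dagger(z)=\sin2\pi z_1$. Quadratic data fitting gives the rate $\delta^{2/3}$. If $s'$ is not an even integer, then $L^s$ fitting gives no worst case Hölder rate beyond $\delta^{1/2}$, however $\alpha$ and $p$ are chosen.
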